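# A short proof of the approximation theorem for semidefinite packing programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Iyengar, Phillips and Stein showed that a feasible, $\epsilon$-optimal solution of a semidefinite packing program can be computed with $\mathcal O(1/\epsilon)$ matrix exponentials. We give a short, self-contained proof of their theorem, including its dependence on all parameters, its nonlinear constraints and its trace-equality case. Convergence follows from a single inequality, proved by induction from two elementary estimates. The only fact about matrices that we need is the spectral theorem.

## 1 Introduction

The subject of this paper is the optimization problem

$$\rho^*=\max\{\langle C,X\rangle:\ g_i(X)\le 1,\ i=1,\dots,m,\ \ X\succeq0,\ \operatorname{Tr}X\le\omega_x\},\tag{1}$$

where $X$ is a symmetric $n\times n$ matrix and each $g_i$ is a maximum of linear functions. The trace constraint may also be an equality. The MAXCUT and sparse principal component analysis (PCA) relaxations are examples.

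The main result of Iyengar, Phillips and Stein [6, Theorems 1–4 combined] is that an exactly feasible solution of value at least $\rho^*-\epsilon$ can be found in

$$\mathcal O\left(\frac{\Omega}{\epsilon}\sqrt{\frac{D_xD_y}{\sigma_x\sigma_y}}\right)\ \text{iterations},\qquad \frac{D_x}{\sigma_x}=\omega_x^2\ln(n+1).\tag{2}$$

Each iteration takes one matrix exponential and simple minimizations over the multipliers. The parameters $\Omega,D_y,\sigma_y$ are defined in Section 4. The proof in [6] combines two rounding theorems with three imported results: Nesterov's accelerated smoothing method [8], strong convexity of the matrix entropy [2], and strong convexity of dilated prox functions [5].

The first of these can be replaced by mirror prox [7] or by optimistic online learning [10, 12]; see [1, 13] for the matrix case. Optimistic learning gives the shortest earlier route that we know. One proves a regret bound for each player, adds the two bounds so that the movement terms cancel, and converts the result into a duality gap. Both strong convexity theorems are still required.

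The proof given here has three parts.

- (a) In Section 3 we obtain both rounding theorems of [6] from one calculation. With a trace inequality, the multipliers need only have total weight $\rho^*$.
- (b) In Section 4 we prove (2) by showing that one inequality, (9), holds after every iteration. We use no smoothing, acceleration, regret bound or minimax theorem, and neither of the two strong convexity theorems. The induction asks only for Lemmas 1 and 2, which take a few lines each. For nonlinear constraints, a sum over the constraints in the bound of [6] becomes a maximum.
- (c) In Section 5 we read off iteration counts for specific problems.

Several ideas are borrowed. Our iteration pairs an optimistic player with one who moves second, as in Wang and Abernethy [14], and is a cumulative form of the Chambolle–Pock method [3]. The induction is in the style of Nesterov's estimate sequences [8] and of "be the leader" arguments such as [14, Lemma 2]. The rounding is the classical exact-penalty argument [15]. Our contribution is the shorter proof obtained by treating both players in one inequality and proving directly the little that this inequality needs.

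### 1.1 Notation and preliminaries

For symmetric matrices, $\langle A,B\rangle=\operatorname{Tr}(AB)$, and $\|A\|_\infty$ is the largest absolute value of an eigenvalue of $A$. We write $a^+=\max\{a,0\}$.

A *prox function* on a compact convex set, with parameter $\sigma>0$ for a norm $\|\cdot\|$, is a continuous function $d\ge0$ such that

$$d((1-\theta)z'+\theta z)\le(1-\theta)d(z')+\theta d(z)-\tfrac\sigma2\theta(1-\theta)\|z-z'\|^2,\qquad 0\le\theta\le1.$$

Its *diameter* is $\max d$. A *prox problem* is the minimization of $h=d+\ell$ with $\ell$ affine. The displayed inequality also holds for $h$. Taking $z'$ to be the minimizer $z^*$ of $h$ and letting $\theta\to0$ gives

$$h(z)-h(z^*)\ge\tfrac\sigma2\|z-z^*\|^2.\tag{3}$$

## 2 The packing SDP

Let $\mathcal X=\{X\succeq0:\operatorname{Tr}X\le\omega_x\}$, with equality in place of the inequality if (1) has a trace equality. As in the algorithm of [6], the constraints are given in the form

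$$g_i(X)=\max_{z\in\mathcal P_i}\langle A_i(z),X\rangle,\qquad A_i(z)=\sum_jz_jA_{ij},\tag{4}$$

where the $A_{ij}$ are symmetric and $\mathcal P_i$ is nonempty, compact and convex. A single point gives a linear constraint, a box gives $\sum_{j,k}|X_{jk}|$, and a ball gives a Euclidean norm. We put $g=\max_ig_i$.

In [6] it is also assumed that $C\succeq0$ and that $g_i(X)\ge0$ for $X\succeq0$. We need neither assumption.

## 3 Lagrangian formulation and rounding

Fix $\omega_v>0$ and let

$$\mathcal V=\Big\{v\ge0:\sum_{i=1}^mv_i\le\omega_v\Big\},\qquad \phi(X,v)=\langle C,X\rangle+\sum_{i=1}^mv_i(1-g_i(X)).$$

A pair $(\bar X,\bar v)\in\mathcal X\times\mathcal V$ is an *$\epsilon$-saddle-point* if $\phi(X,\bar v)-\phi(\bar X,v)\le\epsilon$ for all $X\in\mathcal X$ and $v\in\mathcal V$.

**Theorem 1.** *Suppose that $Z\in\mathcal X$, $g(Z)<1$, and*

$$\omega_v\ge\frac{\rho^*-\langle C,Z\rangle}{1-g(Z)}.\tag{5}$$

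*For every $\epsilon$-saddle-point $(\bar X,\bar v)$, the matrix*

$$\hat X=\frac{\bar X+\beta Z}{1+\beta},\qquad\beta=\frac{(g(\bar X)-1)^+}{1-g(Z)},$$

*is feasible for (1), and $\langle C,\hat X\rangle\ge\rho^*-\epsilon$.*

*Proof.* By convexity, $\hat X\in\mathcal X$ and $(1+\beta)g(\hat X)\le g(\bar X)+\beta g(Z)\le1+\beta$. So $\hat X$ is feasible, and therefore $\langle C,\hat X\rangle\le\rho^*$. Together with (5), this gives

$$\langle C,\hat X\rangle=\langle C,\bar X\rangle-\beta\langle C,\hat X-Z\rangle\ \ge\ \langle C,\bar X\rangle-\omega_v(g(\bar X)-1)^+=\min_{v\in\mathcal V}\phi(\bar X,v).$$

If $X^*$ is optimal for (1), the right side is at least $\phi(X^*,\bar v)-\epsilon\ge\rho^*-\epsilon$. $\square$

The proof uses only convexity of the $g_i$, and not the form (4). With a trace equality, the statement is [6, Theorem 2]. With a trace inequality we take $Z=0$. Then $\hat X=\bar X/\max\{1,g(\bar X)\}$ and (5) reads $\omega_v\ge\rho^*$. This contains [6, Theorem 1], whose proof requires $\omega_v\ge\max_{X\in\mathcal X}\langle C,X\rangle$.

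## 4 Solving the saddle-point problem

We use the dual set of [6], namely the compact convex set

$$\mathcal Y=\{y=(v,v_1z_1,\dots,v_mz_m):\ v\in\mathcal V,\ z_i\in\mathcal P_i\},$$

and the linear map $A(y)=\sum_iv_iA_i(z_i)$. In [6] a prox function is supplied either for $\mathcal Y$ as a whole or for each of its pieces. In each case we define a function $d:\mathcal Y\to[0,D]$ and a constant $K$.

**Case (i).** We are given a prox function $d$ on $\mathcal Y$, with parameter $\sigma_y$ and diameter $D_y$. With $\Omega=\max_{\|y\|\le1}\|A(y)\|_\infty$, put

$$K=\Omega^2/\sigma_y,\qquad D=D_y.$$

**Case (ii).** We are given prox functions $d_v$ on $\mathcal V$ and $d_i$ on $\mathcal P_i$, with parameters $\sigma_v,\sigma_i$ for norms $\|\cdot\|_v,\|\cdot\|_i$, and with diameters $D_v,D_i$. Let $\Omega_i$ and $W$ satisfy

$$\|A_i(z_i)-A_i(z_i')\|_\infty\le\Omega_i\|z_i-z_i'\|_i,\qquad\Big\|\sum_iu_iA_i(z_i)\Big\|_\infty\le W\|u\|_v$$

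for all $z_i,z_i'\in\mathcal P_i$ and $u\in\mathbb R^m$. Put

$$d(y)=d_v(v)+\sum_iv_id_i(z_i),\qquad K=\frac{W^2}{\sigma_v}+\omega_v\max_i\frac{\Omega_i^2}{\sigma_i},\qquad D=D_v+\omega_v\max_iD_i.$$

Upper bounds may be used for $K$ and $D$, so we take both to be positive.

**Theorem 2 (main theorem).** *In either case, the procedure in Figure 1 computes an $\epsilon$-saddle-point in*

$$N=\Big\lceil\frac{\omega_x}{\epsilon}\sqrt{8KD\ln(n+1)}\Big\rceil\tag{6}$$

*iterations. An iteration computes one matrix exponential and solves one prox problem for each given prox function. Under the hypotheses of Theorem 1, the output rounds to a feasible solution of (1) with value at least $\rho^*-\epsilon$.*

In case (i), the bound (6) is exactly (2), with constant $\sqrt8$.

We first normalize the trace. If the trace constraint is an inequality, replace $X$ by the block-diagonal matrix $\operatorname{diag}(X,\omega_x-\operatorname{Tr}X)$ and pad the data with zeros. The iterates below then have the same block form. Next divide $X$ by $\omega_x$ and multiply the data by $\omega_x$. This preserves $\phi$ and multiplies $K$ by $\omega_x^2$. So we may assume that $\operatorname{Tr}X=\omega_x=1$ on $\mathcal X$, with matrices of order at most $n+1$. By (4), we then have

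$$\phi(X,v)=\min_{z_1,\dots,z_m}\langle B(y),X\rangle,\qquad\text{where }B(y)=C-A(y)+\Big(\sum_iv_i\Big)I.\tag{7}$$

> Set $\eta=\sqrt{\ln(n+1)/(2KD)}$, $\ S_0=H_0=0$, $\ X_0=I/\operatorname{Tr}I$.
>
> **for** $t=1,\dots,N$ **do**
>
> $\qquad y_t=\operatorname{argmin}_{y\in\mathcal Y}\ \{2\eta K\,d(y)+\langle B(y),S_{t-1}+X_{t-1}\rangle\}$
>
> $\qquad H_t=H_{t-1}+B(y_t)$
>
> $\qquad X_t=e^{\eta H_t}/\operatorname{Tr}e^{\eta H_t}$
>
> $\qquad S_t=S_{t-1}+X_t$
>
> **return** $\bar X=S_N/N$ and the average $\bar v$ of the $v$-components of $y_1,\dots,y_N$.

Figure 1: The procedure, for the normalized problem.

### 4.1 The primal step

**Lemma 1.** *If $X,X'$ are positive definite with trace one and $U$ is symmetric, then*

$$\langle U,X'-X\rangle\le\langle X',\ln X'-\ln X\rangle+\|U\|_\infty^2.$$

*Proof.* For $p,q>0$, Taylor's theorem gives $q\ln(q/p)-q+p=(q-p)^2/(2\xi)$ for some $\xi$ between $p$ and $q$. Since $\xi\le p+q$, all real $a,c$ satisfy

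$$(q-p)ca\ \le\ \frac{c^2(q-p)^2}{2\xi}+\frac{\xi a^2}{2}\ \le\ c^2\Big(q\ln\frac qp-q+p\Big)+\frac{p+q}2a^2.\tag{8}$$

Write $X=\sum_ip_iu_iu_i^\top$ and $X'=\sum_jq_jw_jw_j^\top$ in orthonormal eigenbases. Sum (8) over $i,j$, with $p=p_i$, $q=q_j$, $c=u_i^\top w_j$ and $a=u_i^\top Uw_j$.

The left side sums to $\sum_jq_jw_j^\top Uw_j-\sum_ip_iu_i^\top Uu_i=\langle U,X'-X\rangle$. The numbers $c^2$ have all row and column sums equal to $1$, so the first term on the right sums to $\langle X',\ln X'-\ln X\rangle$. The numbers $a^2$ have row sums $\|Uu_i\|_2^2$ and column sums $\|Uw_j\|_2^2$, so the last term sums to at most $\|U\|_\infty^2$. $\square$

Lemma 1 is the quantum Pinsker inequality [4] with constant $1/4$ in place of $1/2$, and we claim no novelty for it. The use of two eigenbases is as in Nussbaum and Szkoła [9]. Deriving Pinsker's inequality from a scalar bound is classical. We recall a related noncommutative argument in work of Jakšić and Pillet, and [11] gives another.

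### 4.2 The dual step

**Lemma 2.** *Let $h=d+\ell$ with $\ell$ linear. By solving one prox problem for each given prox function, we can find $y^*\in\mathcal Y$ such that*

$$h(y)-h(y^*)\ge\frac1{2K}\|A(y)-A(y^*)\|_\infty^2\qquad\text{for all }y\in\mathcal Y.$$

*Proof.* In case (i), this follows from (3) and the definition of $\Omega$.

In case (ii), we have $h(y)=d_v(v)+\sum_iv_ih_i(z_i)$, where $h_i-d_i$ is affine. As in [5, 6], let $z_i^*$ minimize $h_i$, and then let $v^*$ minimize $h_v(v)=d_v(v)+\sum_iv_ih_i(z_i^*)$. These determine $y^*$. By (3),

$$h(y)-h(y^*)=h_v(v)-h_v(v^*)+\sum_iv_i\big(h_i(z_i)-h_i(z_i^*)\big)\ge Q/2,$$

where $Q=\sigma_v\|v-v^*\|_v^2+\sum_iv_i\sigma_i\|z_i-z_i^*\|_i^2$. Split $A$ in the same way:

$$A(y)-A(y^*)=\sum_i(v_i-v_i^*)A_i(z_i^*)+\sum_iv_i\big(A_i(z_i)-A_i(z_i^*)\big).$$

Its norm is at most $W\|v-v^*\|_v+\sum_iv_i\Omega_i\|z_i-z_i^*\|_i$, which is at most $\sqrt{KQ}$ by Cauchy–Schwarz. $\square$

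### 4.3 Proof of Theorem 2

Define

$$F_t(y)=2\eta K\,d(y)+\langle B(y),S_t\rangle,\qquad\Phi_t=\frac1\eta\ln\frac{\operatorname{Tr}e^{\eta H_t}}{n+1}.$$

We show by induction that

$$F_t(y)\ge\Phi_t\qquad\text{for all }y\in\mathcal Y.\tag{9}$$

For $t=0$ we have $F_0\ge0\ge\Phi_0$. Let $t\ge1$, fix $y$, and write $B_t=B(y_t)$ and $U=A(y)-A(y_t)$. Lemma 2, applied to the minimization that defines $y_t$, gives

$$F_{t-1}(y)+\langle B(y),X_{t-1}\rangle\ \ge\ F_{t-1}(y_t)+\langle B_t,X_{t-1}\rangle+\eta\|U\|_\infty^2.$$

Since $X_t-X_{t-1}$ has trace zero, $\langle B(y),X_t-X_{t-1}\rangle=\langle B_t-U,X_t-X_{t-1}\rangle$. Adding this identity and using the induction hypothesis at $y_t$, we get

$$F_t(y)\ \ge\ \Phi_{t-1}+\langle B_t,X_t\rangle+\eta\|U\|_\infty^2-\langle U,X_t-X_{t-1}\rangle.\tag{10}$$

Now $\ln X_t-\ln X_{t-1}=\eta B_t-\eta(\Phi_t-\Phi_{t-1})I$. So Lemma 1, applied to $X_{t-1}$, $X_t$ and $\eta U$, says precisely that the right side of (10) is at least $\Phi_t$. This proves (9).

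Finally, let $X\in\mathcal X$ and $v\in\mathcal V$. Choose $y$ to attain the minimum in (7) for $(\bar X,v)$. Then

$$N\phi(\bar X,v)+2\eta KD+\frac{\ln(n+1)}\eta\ \ge\ \frac1\eta\ln\operatorname{Tr}e^{\eta H_N}\ \ge\ \lambda_{\max}(H_N)\ \ge\ \langle H_N,X\rangle\ \ge\ N\phi(X,\bar v).$$

The first inequality follows from (9) and $d\le D$. The last follows from (7), because $\phi$ is affine in $v$. By the choice of $\eta$,

$$\phi(X,\bar v)-\phi(\bar X,v)\le\frac{\sqrt{8KD\ln(n+1)}}{N}\le\epsilon.$$

Thus $(\bar X,\bar v)$ is an $\epsilon$-saddle-point, and Theorem 1 gives the last assertion. $\square$

### 4.4 Remarks

1. *The constant in case (ii).* Take $\omega_v=1$, as in the dual set of [6], and the $\ell_1$ norm on $\mathcal V$. Scale the other norms so that $M_i=\max_{z\in\mathcal P_i}\|z\|_i\le1$, and let $\Omega$ be the largest operator norm of the maps $A_i$. Then $D$ is the diameter in [6, Theorem 4], and we may take $K\le\Omega^2(1/\sigma_v+\max_i1/\sigma_i)$. The corresponding quantity there is $\Omega^2(1/\sigma_v+\sum_i(1+M_i)/\sigma_i)$.

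2. *Sparsity and inexact exponentials.* Up to a multiple of $I$, the matrix $H_t$ is a linear combination of the data, so it inherits their sparsity. Suppose each $X_t$ is replaced by a point of $\mathcal X$ within $\delta$ of it in trace norm. Then (10) holds for the perturbed matrices, and its right side changes by at most $\gamma=(\|C\|_\infty+5\max_{\mathcal Y}\|A(y)\|_\infty)\delta$. The induction gives $F_t\ge\Phi_t-t\gamma$, so the final error is at most $\epsilon+\gamma$.

3. *Other primal prox functions.* Nesterov's theorem, as quoted in [6], allows any prox function $d_x$ on $\mathcal X$, although only the entropy is used there. Our induction allows this too. Let $\Phi_t$ and $X_t$ be the maximum and the maximizer of $\langle H_t,X\rangle-d_x(X)/(2\eta\sigma_x)$, and replace $\|\cdot\|_\infty$ by the norm $\|\cdot\|_*$ dual to $\|\cdot\|_x$. By (3),
$$\Phi_{t-1}+\langle B_t,X_t\rangle-\Phi_t\ \ge\ \frac{\|X_t-X_{t-1}\|_x^2}{4\eta}\ \ge\ \langle U,X_t-X_{t-1}\rangle-\eta\|U\|_*^2.$$
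This takes the place of Lemma 1, and $D_x/(2\sigma_x)$ takes the place of $\ln(n+1)$.

## 5 Complexity results for specific packing SDPs

**Corollary 1.** *In case (ii), let $W=\max_i\max_{z\in\mathcal P_i}\|A_i(z)\|_\infty$ and $R^2=\max_i\Omega_i^2D_i/\sigma_i$, where linear constraints contribute $0$ to $R$. With the entropy as $d_v$, it suffices to take*

$$N=\Big\lceil\frac{\omega_x\omega_v}{\epsilon}\sqrt{8(W^2+R^2)\ln(n+1)\big(1+\ln(m+1)\big)}\Big\rceil.$$

*Proof.* Put $v_0=\omega_v-\sum_{i\ge1}v_i$ and $d_v(v)=\sum_{i=0}^mv_i\ln((m+1)v_i/\omega_v)$. This function takes values in $[0,\omega_v\ln(m+1)]$. Its second derivative in a direction $u$ is $\sum_iu_i^2/v_i\ge\|u\|_1^2/\omega_v$, so $\sigma_v=1/\omega_v$ for the $\ell_1$ norm. Rescale each $d_i$ to have diameter $1$, except that $d_i=0$ and $\Omega_i=0$ when $\mathcal P_i$ is a point. Now apply (6). $\square$

### 5.1 MAXCUT, graph coloring and the Lovász function

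For MAXCUT on a graph with Laplacian $L\ne0$, take $C=L/\operatorname{Tr}L$ and the constraints $X_{ii}\le1$. Since $I$ is feasible and $L\preceq2\operatorname{diag}(L)$, we have $1\le\rho^*\le2$. So we may take $\omega_x=n$, $\omega_v=2$ and $W=1$. Then $\mathcal O(n\log n/\epsilon)$ iterations give relative error $\epsilon$. Raising the diagonal entries to $1$ does not decrease the objective. The normalized Laplacian used in [6] is not needed.

The coloring relaxation maximizes $\zeta$ subject to $X\succeq0$, $X_{ii}=1$, and $X_{ij}\le-\zeta$ on edges. Add a row and column with index $0$, and let $X_{00}$ stand for $1+\zeta$. We maximize $X_{00}$ subject to $X_{ii}\le1$ for $i\ge1$ and $X_{00}+X_{ij}\le1$ on edges, and afterwards raise the diagonal as above. Here $\omega_x=n+2$, $\omega_v=2$ and $W=1$. So $\mathcal O(n\log n/\epsilon)$ iterations give absolute error $\epsilon$.

For the formulations of the Lovász and Szegedy numbers in [6], we have $\omega_x=1$ and $W=2$. With the choice $\omega_v=n$ made there, we obtain an $\epsilon$-saddle-point in $\mathcal O(n\log n/\epsilon)$ iterations. We make no claim about rounding with this choice of $\omega_v$.

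These are the iteration counts stated in [6]. The running times there multiply them by an estimate for the cost of a sparse matrix exponential. That estimate concerns a separate numerical subroutine, and we do not reprove it.

### 5.2 Sparse PCA

Here $C\succeq0$, $\operatorname{Tr}C=1$, $\operatorname{Tr}X=1$, and $g(X)=\kappa^{-2}\sum_{j,k}|X_{jk}|$ for a cardinality $\kappa\ge2$. The matrix $Z=I/n$ has $g(Z)\le1/4$, and $\rho^*\le1$, so $\omega_v=4/3$ satisfies (5).

Let $\mathcal P_1$ be the set of symmetric matrices with entries in $[-1,1]$. Take $A_1(z)=z/\kappa^2$ and $d_1(z)=\frac12\sum_{j,k}z_{jk}^2$, whose prox problem is solved by clipping entries. Then $W,R\le n$, so $\mathcal O(n\sqrt{\log n}/\epsilon)$ iterations suffice. Charging $\mathcal O(n^3)$ operations for an eigendecomposition, as in [6], we obtain a feasible $\epsilon$-optimal solution in $\mathcal O(n^4\sqrt{\log n}/\epsilon)$ operations.

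## References

[1] A. Barakat, W. Lin, J. Lazarsfeld, and A. Varvitsiotis, *Optimistic online learning in symmetric cone games*, arXiv:2504.03592.

[2] A. Ben-Tal and A. Nemirovski, *Non-Euclidean restricted memory level method for large-scale convex optimization*, Math. Program., 102 (2005), pp. 407–456.

[3] A. Chambolle and T. Pock, *On the ergodic convergence rates of a first-order primal–dual algorithm*, Math. Program., 159 (2016), pp. 253–287.

[4] F. Hiai, M. Ohya, and M. Tsukada, *Sufficiency, KMS condition and relative entropy in von Neumann algebras*, Pacific J. Math., 96 (1981), pp. 99–109.

[5] S. Hoda, A. Gilpin, J. Peña, and T. Sandholm, *Smoothing techniques for computing Nash equilibria of sequential games*, Math. Oper. Res., 35 (2010), pp. 494–512.

[6] G. Iyengar, D. J. Phillips, and C. Stein, *Approximating semidefinite packing programs*, SIAM J. Optim., 21 (2011), pp. 231–268. Theorem numbers refer to the preprint version.

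[7] A. Nemirovski, *Prox-method with rate of convergence O(1/t) for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems*, SIAM J. Optim., 15 (2004), pp. 229–251.

[8] Y. Nesterov, *Smooth minimization of non-smooth functions*, Math. Program., 103 (2005), pp. 127–152.

[9] M. Nussbaum and A. Szkoła, *The Chernoff lower bound for symmetric quantum hypothesis testing*, Ann. Statist., 37 (2009), pp. 1040–1057.

[10] A. Rakhlin and K. Sridharan, *Optimization, learning, and games with predictable sequences*, in Advances in Neural Information Processing Systems, 2013.

[11] L. Schmitt, *Relative entropy representations via tracial joint spectral measures*, arXiv:2609.12547.

[12] V. Syrgkanis, A. Agarwal, H. Luo, and R. E. Schapire, *Fast convergence of regularized learning in games*, in Advances in Neural Information Processing Systems, 2015.

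[13] F. Vasconcelos, E.-V. Vlatakis-Gkaragkounis, P. Mertikopoulos, G. Piliouras, and M. I. Jordan, *A quadratic speedup in finding Nash equilibria of quantum zero-sum games*, arXiv:2311.10859.

[14] J.-K. Wang and J. Abernethy, *Acceleration through optimistic no-regret dynamics*, in Advances in Neural Information Processing Systems, 2018. arXiv:1807.10455.

[15] W. I. Zangwill, *Non-linear programming via penalty functions*, Management Science, 13 (1967), pp. 344–358.
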